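\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QX}{\QQ\langle X\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\df}{\operatorname{def}}
\newcommand{\supp}{\operatorname{supp}}

\title{Noncomputability of the least $\ell_1$-norm\\ of proofs of ideal membership over $\QQ$}
\author{Claude}
\date{Autonomous unpublished manuscript}

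\begin{document}
\maketitle

\begin{abstract}
Hofstadler and Verron showed that a cofactor representation of an ideal element with the fewest terms can be computed.
As a practical substitute, they proposed to minimize the $\ell_1$-norm of the coefficients below a prescribed bound on the terms.
We ask what happens when this bound is removed, and study the infimum $\lambda(f)$ of the $\ell_1$-norms of all rational cofactor representations of $f$.

We construct one finite set of commutative polynomials, in a large number of variables, for which the values of $\lambda$ on the nonzero ideal elements are exactly the positive right-computable real numbers.
In particular, $\lambda(f)$ can be a noncomputable number.
For every $C>1$, we also construct a set of generators for which no algorithm approximates $\lambda$ within the factor $C$.
Both results hold in the free algebra as well, for ideals with decidable membership problem.
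In contrast, $\lambda$ can be computed to any precision for commutative generators without a common zero in the closed unit polydisc.
\end{abstract}

\section{Introduction}

A proof that a polynomial $f$ lies in the ideal generated by $f_1,\dots,f_r$ can be given as a cofactor representation, which expresses $f$ as a linear combination of monomial multiples of the $f_i$.
The size of such a proof can be measured by its number of terms, or by its $\ell_1$-norm, the sum of the absolute values of its coefficients.
Motivated by automated proofs of operator identities, Hofstadler and Verron~\cite{HV23} studied both measures.
They showed that deciding whether there is a representation with at most $N$ terms is possible even in the free algebra, and that over $\QQ$ this problem is \textsf{NP}-complete for unary $N$.
To obtain a practical method, they pass to the $\ell_1$-norm and admit only terms below a signature bound chosen by the user.
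What remains is a linear program~\cite[Algo.~3]{HV23}.

As the bound grows, the optimal values of these linear programs decrease to the infimum $\lambda(f)$ of the $\ell_1$-norms of all representations of $f$.
In this work, we ask which numbers occur as such limits, and whether one can tell how large the bound has to be in order to come close to the limit.
For commutative polynomials, one might expect simple answers.
Ideal membership is decidable, the syzygy module is finitely generated, and the $\ell_1$-norm was introduced as the more tractable of the two measures.

We show that the $\ell_1$-problem is in fact much harder than the problem it replaces.
The following statements hold over $\QQ$, both for commutative and for noncommutative polynomials.
\begin{enumerate}
\item There is one finite set of generators for which the numbers $\lambda(f)$, with $f\neq0$ in the ideal, are precisely the positive right-computable reals (Theorem~\ref{thm:values}).
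No other value is possible for any set of generators.
\item For every $C>1$, there is a finite set of generators for which no algorithm approximates $\lambda$ within the factor $C$ (Theorem~\ref{thm:gap}).
The hard instances have representations with a bounded number of terms.
Yet neither the degree nor the number of terms that is needed to come within the factor $C$ of $\lambda$ has a computable bound (Corollary~\ref{cor:bounds}).
\end{enumerate}
The generators are built from a universal Diophantine equation and involve many variables, whose number depends on $C$ in the second statement.
We also record two situations in which $\lambda$ can be computed (Section~\ref{sec:special}).
They cover Nullstellensatz refutations, univariate polynomials, and pure difference binomials.

The proofs have two independent parts.
In Section~\ref{sec:costless}, we show that any chosen relations can be made available at no cost, at the price of an additive term that is known exactly and can be made arbitrarily small.
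With costless relations, cofactors can be treated as measures whose marginals are prescribed.
In Section~\ref{sec:encoding}, we use such measures to test Diophantine equations.
The difficulty is that a convex problem hardly notices an error that affects only a small part of the mass.
We overcome it with expander graphs, which make every false equation cost a fixed proportion of the mass, however large the numbers involved are.

We are not aware of earlier work on the computability of $\lambda$ in several variables.
For Nullstellensatz refutations over Boolean variables, where the linear program is finite, the same measure was studied by Potechin and Zhang under the name total coefficient size~\cite{PZ22}.
The size of integer cofactors is related to Dehn functions of metabelian groups in~\cite{Wan24}.
In one variable, problems of this type are classical in $\ell_1$-optimal control, where their values are approximated from both sides by linear programs~\cite{DDB95}.
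The closest undecidability results that we know in commutative algebra concern linear equations over $\NN[x]$~\cite{Nar96} and the existence of a trinomial in an ideal~\cite{BHK26}.
The latter also stores solutions of Diophantine equations in exponent vectors.
Both deal with exact, nonconvex conditions, whereas our results concern the approximate value of a convex problem.
Right-computable numbers are known to describe the entropies of multidimensional shifts of finite type~\cite{HM10} and the stable commutator lengths in recursively presented groups~\cite{Heu19}, and Theorem~\ref{thm:values} is modeled on these results.

Two ideas in the proofs have their origin elsewhere.
Lemma~\ref{lem:series} is a version, for absolutely summable series, of Brenner's observation that $u^iv^j$ is a combination of $u^d$ and $v^d$ with continuous coefficients when $i+j>d$~\cite{Bre06}.
The use of expanders to make constraints robust is standard in hardness of approximation, see~\cite{PY91}.

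\section{Preliminaries}

We fix the notation and collect the known results on which we rely.
Throughout, $\NN=\{0,1,2,\dots\}$.

\subsection{Cofactor representations}

Let $X$ be a finite set of indeterminates, and let $f_1,\dots,f_r$ be nonzero elements of the polynomial ring $\QQ[X]$ or of the free algebra $\QX$, generating the (two-sided) ideal $I$.
A \emph{representation} of $f\in I$ is a formal sum $\alpha=\sum_i c_ia_i\varepsilon_{j_i}b_i$ such that $f=\sum_i c_ia_if_{j_i}b_i$.
Here the $c_i$ are nonzero rational numbers, the $a_i,b_i$ are monomials, and the $a_i\varepsilon_{j_i}b_i$ are pairwise different.
In the commutative case, we take $b_i=1$, so that $\alpha$ is just a tuple of $r$ polynomials.
We write $R(f)$ for the set of representations of $f$, and $\nm{\alpha}_0$ for the number of terms of $\alpha$.
Furthermore, $\nm{\alpha}=\sum_i|c_i|$ and $\deg(\alpha)=\max_i\deg(a_if_{j_i}b_i)$.

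More generally, $\nm{\cdot}$ always denotes the sum of the absolute values of all coefficients.
It is submultiplicative.
Our object of study is
\[
 \lambda(f)=\inf\{\nm{\alpha}\mid\alpha\in R(f)\}.
\]
This number depends on the generators and not only on $I$.
We have $\lambda(cf)=|c|\lambda(f)$ for $c\in\QQ$, and $\lambda(f)\geq\nm{f}/\max_j\nm{f_j}$.

A representation is \emph{minimal} if none of its nonempty subsums represents $0$.
Deleting such subsums makes any representation minimal without increasing $\nm{\cdot}_0$ or $\nm{\cdot}$.
By~\cite[Sec.~3]{HV23}, whose argument applies to both algebras, every minimal $\alpha\in R(f)$ satisfies
\begin{equation}\label{eq:degree}
 \deg(\alpha)\leq\deg(f)+\nm{\alpha}_0\max_j\deg(f_j).
\end{equation}

\subsection{Computable numbers and summable cofactors}

A real number $\beta$ is \emph{right-computable} if the set of rationals larger than $\beta$ is recursively enumerable, and \emph{left-computable} if $-\beta$ is right-computable.
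It is computable if and only if it has both properties.
There are right-computable numbers that are not computable.
Since $R(f)$ can be enumerated, $\lambda(f)$ is always right-computable.

Let $W(X)\subseteq\RR[[X]]$ be the Banach algebra of commutative power series of finite norm.
For $f,f_1,\dots,f_r\in\QQ[X]$, we put
\[
 \lambda_*(f)=\inf\Bigl\{\sum_j\nm{a_j}\Bigm| a_j\in W(X),\ f=\sum_ja_jf_j\Bigr\}.
\]
The next lemma is the usual truncation argument from $\ell_1$-optimal control.

\begin{lemma}\label{lem:left}
If $\lambda_*(f)$ is finite, then it is left-computable, uniformly in $f,f_1,\dots,f_r$.
\end{lemma}
\begin{proof}
Let $m_d$ be the least value of $\sum_j\nm{a_j}$ over real polynomials $a_j$ of degree $<d$ with $f\equiv\sum_ja_jf_j$ modulo $(X)^d$.
It is the value of a rational linear program, and truncation shows that $m_d\leq\lambda_*(f)$.
Choose a minimizer for each $d$, and pass to a subsequence that converges coefficientwise.
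Each coefficient of $\sum_ja_jf_j$ involves only finitely many coefficients of the $a_j$, so the limit satisfies $f=\sum_ja_jf_j$.
By Fatou's lemma, its norm is at most $\sup_dm_d$.
Hence $\lambda_*(f)=\sup_dm_d$.
\end{proof}

\subsection{Measures and expanders}

A \emph{measure} on a set is a finitely supported function with values in $\QQ$, possibly negative.
We write $g\mu$ for the image of a measure $\mu$ under a map $g$, so that $\nm{g\mu}\leq\nm{\mu}$, and $\delta_n$ for the unit mass at $n$.
If a set is equipped with three self-maps $g_1,g_2,g_3$, the \emph{defect} of a measure $\mu$ on it is
\[
 \df(\mu)=\sum_{j=1}^3\nm{g_j\mu-\mu}.
\]
The defect does not increase when we take the image under a map that commutes with the $g_j$.

For an abelian group $G$ with a distinguished element $Q$, we equip $G^2$ with the bijections
\begin{equation}\label{eq:maps}
 g_1(U,V)=(U+V,V),\qquad g_2(U,V)=(U,U+V),\qquad g_3(U,V)=(U+Q,V).
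\end{equation}
For $G=\ZZ/b\ZZ$, we always take $Q=1$.
The following graphs go back to Margulis~\cite{Mar73}.

\begin{theorem}[{\cite{GG81}, see \cite[Sec.~8]{HLW06}}]\label{thm:GG}
For $b\geq1$, consider the $8$-regular multigraph on $(\ZZ/b\ZZ)^2$ that has an edge from every $(U,V)$ to each of
\[
 (U+2V,V),\quad(U,2U+V),\quad(U+2V+1,V),\quad(U,2U+V+1).
\]
Its nontrivial eigenvalues are at most $5\sqrt2$.
Consequently, every set $E$ of at most $b^2/2$ vertices is joined to its complement by at least $c|E|$ edges, where $c=(8-5\sqrt2)/2$.
\end{theorem}

\begin{corollary}\label{cor:poincare}
Let $\mu$ be a measure on $(\ZZ/b\ZZ)^2$, and let $\bar\mu$ be the constant measure with the same total mass.
Then $\nm{\mu-\bar\mu}\leq18\df(\mu)$.
\end{corollary}
\begin{proof}
The four maps in Theorem~\ref{thm:GG} are $g_1^2$, $g_2^2$, $g_3g_1^2$ and $g_3^{-1}g_2g_3g_2$.
So the sum of $|\mu(\omega)-\mu(\omega')|$ over all edges $\omega\omega'$ is at most $4\df(\mu)$.
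Let $m$ be a median of the values of $\mu$.
Applying the theorem to the sets $\{\mu>t\}$ for $t>m$ and $\{\mu<t\}$ for $t<m$, and integrating over $t$, gives $c\nm{\mu-m}\leq4\df(\mu)$.
Finally, $\nm{\mu-\bar\mu}\leq2\nm{\mu-m}$ and $8/c<18$.
\end{proof}

\section{Making relations costless}\label{sec:costless}

In a cofactor representation, every use of a generator is paid for.
It is more convenient to work with the following notion, in which some generators are not.

\begin{definition}
A \emph{system} consists of a ring $S=\QQ[x_1,\dots,x_k]$, a free $S$-module $F$ with basis $e_1,\dots,e_m$, and two finite families in $F$, the \emph{charged generators} $p_i$ and the \emph{costless relations} $\rho_l$.
For $t\in F$, we set
\[
 \nu(t)=\inf\Bigl\{\sum_i\nm{\alpha_i}\Bigm|\alpha_i\in S,\ t-\sum_i\alpha_ip_i\in\sum_lS\rho_l\Bigr\}\in[0,\infty].
\]
\end{definition}

Multiplying the $\rho_l$ by a large constant makes them cheap, but this is not enough to simulate $\nu$, because we have no bound on how often they are used.
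Instead, we introduce two more variables $y,z$, and abbreviate
\[
 u=y-1,\qquad v=z-1.
\]
We multiply the charged generators by $u^3v^3$ and spread their cofactors smoothly over many powers of $y$ and $z$.
This leaves the norms of the cofactors unchanged, while the polynomial that the relations $\rho_l$ have to cancel becomes arbitrarily small.

To make this precise, we treat $e_1,\dots,e_m$ as variables, and let $X$ consist of $x_1,\dots,x_k,y,z$ and $e_j,e_j',e_j''$ for $j=1,\dots,m$.
For an integer $H\geq108$, we consider the generators
\begin{equation}\label{eq:gens}
 Hu^4e_j',\qquad He_j'v^4,\qquad H\bigl(u^3(e_j'-e_j)v^3+ue_j''\bigr),\qquad e_j'',\qquad u^3p_iv^3,\qquad\rho_l,
\end{equation}
for all $i,j,l$.
To $t=\sum_jt_je_j\in F$, we associate the polynomial
\[
 \hat t=\sum_jt_ju^3e_j'v^3.
\]
In the free algebra $\QX$, we read the monomials of $S$ and $F$ as the words $x_1^{a_1}\cdots x_k^{a_k}$ and $x_1^{a_1}\cdots x_k^{a_k}e_j$, and we add the commutators of all pairs of distinct variables to~\eqref{eq:gens}.

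\begin{theorem}\label{thm:costless}
There is an absolute, left-computable constant $\theta>0$ with the following property.
For every system, every $H\geq108$, and every $t\in F$ with $\nu(t)<\infty$, the polynomial $\hat t$ lies in the ideal just defined, and, both in $\QQ[X]$ and in $\QX$,
\[
 \lambda(\hat t)=\nu(t)+\frac{\theta}{H}\nm{t}.
\]
\end{theorem}

\subsection{The cost of spreading}

The proof of Theorem~\ref{thm:costless} requires two lemmas about $W=W(y,z)$.
In this section, $n$ ranges over the powers of two.
We put
\[
 B_n(y)=\frac{1+y+\dots+y^{n-1}}{n},\qquad Y_n=B_n(y)^2,\qquad Z_n=B_n(z)^3.
\]
These polynomials have norm $1$.
From $\nm{uB_n(y)}=2/n$ and $\nm{(1-B_n(y))/u}=(n-1)/2$, we get
\begin{equation}\label{eq:kernels}
 \nm{uY_n}\leq\frac2n,\quad\nm{u^2Y_n}\leq\frac4{n^2},\quad\nm{v^3Z_n}\leq\frac8{n^3},\quad
 \Bigl\lVert\frac{1-Y_n}{u}\Bigr\rVert\leq n,\quad\Bigl\lVert\frac{1-Z_n}{v}\Bigr\rVert\leq\frac{3n}2.
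\end{equation}
The first lemma shows, in particular, that $u^3v^3$ can be spread arbitrarily far at bounded cost.

\begin{lemma}\label{lem:series}
There are $a^*,b^*\in W$ with $u^2v^3=a^*u^4+b^*v^4$ and $\nm{a^*}+\nm{b^*}\leq108$.
Moreover, there are $a_n,b_n\in\QQ[y,z]$, converging in $W$ to $ua^*$ and $ub^*$ respectively, such that
\begin{equation}\label{eq:spread}
 u^3v^3(1-Y_nZ_n)=a_nu^4+b_nv^4.
\end{equation}
\end{lemma}
\begin{proof}
Let $K_n=Y_n(2-Y_n)=1-(1-Y_n)^2$.
Then $(1-K_n)/u^2$ is a polynomial of norm at most $n^2$, and $\nm{u^2K_n}\leq12/n^2$.
We have
\[
 u^2v^3(K_nZ_n-K_{2n}Z_{2n})=\Bigl(\frac{K_n-K_{2n}}{u^2}\,v^3Z_n\Bigr)u^4+\Bigl(u^2K_{2n}\,\frac{Z_n-Z_{2n}}{v}\Bigr)v^4.
\]
By~\eqref{eq:kernels}, the norms of the two cofactors add up to at most
\[
 5n^2\cdot\frac8{n^3}+\frac3{n^2}\cdot\frac{9n}2\leq\frac{54}n.
\]
Since $K_1Z_1=1$, summation gives $u^2v^3(1-K_nZ_n)=a_n^*u^4+b_n^*v^4$ with polynomials $a_n^*,b_n^*$ that converge to series $a^*,b^*$ of total norm at most $108$.
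As $\nm{u^2v^3K_nZ_n}\to0$, the first claim follows.
For the second, we use
\[
 u^3v^3(1-Y_nZ_n)=u\cdot u^2v^3(1-K_nZ_n)+\Bigl(Y_n\,\frac{1-Y_n}{u}\,v^3Z_n\Bigr)u^4,
\]
where the last cofactor has norm at most $8/n^2$.
\end{proof}

The second lemma says that summable syzygies of $u^4,v^4$ are limits of polynomial ones.

\begin{lemma}\label{lem:syz}
If $\zeta_1,\zeta_2\in W$ satisfy $\zeta_1u^4+\zeta_2v^4=0$, then $(\zeta_1,\zeta_2)$ lies in the closure of $\{(wv^4,-wu^4)\mid w\in\QQ[y,z]\}$.
\end{lemma}
\begin{proof}
Setting $y=1$ gives $\zeta_2(1,z)v^4=0$, so $\zeta_2(1,z)=0$ and $\zeta_2(1,1)=0$.
Likewise, $\zeta_1(1,1)=0$.
Every $\zeta\in W$ with $\zeta(1,1)=0$ satisfies $\nm{\zeta B_n(y)B_n(z)}\to0$.
Indeed, this holds for real polynomials in the ideal $(u,v)$, these are dense among all such $\zeta$, and $\nm{B_n(y)B_n(z)}=1$.

The polynomial
\[
 M_n=\bigl(1-(1-B_n(y))^4\bigr)\bigl(1-(1-B_n(z))^4\bigr)
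\]
is the product of $B_n(y)B_n(z)$ and a polynomial of norm at most $15^2$.
Hence $(1-M_n)\zeta_i\to\zeta_i$ for $i=1,2$.
Furthermore, $1-M_n=Au^4+A'v^4$ for some polynomials $A,A'$.
Using the relation between $\zeta_1$ and $\zeta_2$, we obtain
\[
 (1-M_n)(\zeta_1,\zeta_2)=(A'\zeta_1-A\zeta_2)(v^4,-u^4).
\]
It remains to approximate $A'\zeta_1-A\zeta_2\in W$ by rational polynomials.
\end{proof}

\subsection{Translation into ideal membership}

Let $\tau$ be the number $\lambda_*(u^3v^3)$ with respect to the generators $u^4,v^4$.
It is finite by Lemma~\ref{lem:series} and left-computable by Lemma~\ref{lem:left}.
We prove the theorem with $\theta=\tau+1$.

\begin{proof}[Proof of Theorem~\ref{thm:costless}]
\emph{Upper bound.}
Fix $\eta>0$ and $\alpha_i\in S$ with $t-\sum_i\alpha_ip_i\in\sum_lS\rho_l$.
Choose $a,b\in W$ with $u^3v^3=au^4+bv^4$ and $\nm a+\nm b\leq\tau+\eta$.
By Lemma~\ref{lem:syz}, the pair $(a-ua^*,b-ub^*)$ is within distance $\eta$ of some $(wv^4,-wu^4)$ with $w\in\QQ[y,z]$.
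We add the latter pair to all $(a_n,b_n)$.
This preserves~\eqref{eq:spread}, and now $\limsup_n(\nm{a_n}+\nm{b_n})\leq\tau+2\eta$.

For $q\in\QQ[y,z]$, we write $q\circ f$ for the product in which the powers of $y$ multiply $f$ from the left and the powers of $z$ from the right.
By~\eqref{eq:spread}, the identity
\begin{align*}
 \hat t={}&\sum_jt_j\bigl(a_n\circ(u^4e_j')+b_n\circ(e_j'v^4)\bigr)+\sum_jt_jY_n\bigl(u^3(e_j'-e_j)v^3+ue_j''\bigr)Z_n\\
 &-\sum_jt_jY_nu\,e_j''Z_n+\sum_i\alpha_iY_n(u^3p_iv^3)Z_n+r_n
\end{align*}
holds in both algebras, where
\[
 r_n=\sum_jt_jY_nu^3e_jv^3Z_n-\sum_i\alpha_iY_nu^3p_iv^3Z_n.
\]
The first four sums are combinations of the generators~\eqref{eq:gens}, of total norm at most
\[
 \frac{\nm t}{H}(\nm{a_n}+\nm{b_n})+\frac{\nm t}H+\frac{2\nm t}n+\sum_i\nm{\alpha_i}.
\]
So it suffices to show that $r_n$ has a representation whose norm tends to $0$.

The element $t-\sum_i\alpha_ip_i$ has a fixed representation in terms of the $\rho_l$ and, in the free algebra, the commutators.
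By~\eqref{eq:kernels}, $\nm{Y_nu^3}\,\nm{v^3Z_n}=O(n^{-5})$.
Hence $r_n'=Y_nu^3(t-\sum_i\alpha_ip_i)v^3Z_n$ has a representation of norm $O(n^{-5})$.
In $\QQ[X]$, we have $r_n=r_n'$.
In $\QX$, we pass from $r_n$ to $r_n'$ by moving the finitely many words of the $t_j$ and $\alpha_i$ across powers of $y$ of degree at most $2n+1$.
This takes $O(n)$ commutators per term, so $r_n-r_n'$ has a representation of norm $O(n^{-4})$.
Letting $n\to\infty$ and $\eta\to0$, and taking the infimum over the $\alpha_i$, we get $\lambda(\hat t)\leq\nu(t)+\theta\nm t/H$.

\emph{Lower bound.}
Letting the variables commute, and dropping the commutators, turns a representation in $\QX$ into one in $\QQ[X]$ of no larger norm.
So we may work in $\QQ[X]$.
The polynomial $\hat t$ and all generators are homogeneous of degree one in the variables $e_j,e_j',e_j''$.
We can therefore discard all terms of the cofactors that contain one of these variables.
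Denote the cofactors of the six families in~\eqref{eq:gens} by $\xi_j,\xi_j',\varphi_j,\psi_j,\alpha_i,\gamma_l\in S[y,z]$, in this order.
Comparing coefficients gives
\begin{align}
 t_ju^3v^3&=H\xi_ju^4+H\xi_j'v^4+H\varphi_ju^3v^3,\label{eq:row1}\\
 \psi_j&=-H\varphi_ju,\label{eq:row2}\\
 H\sum_j\varphi_ju^3v^3e_j&=\sum_i\alpha_iu^3v^3p_i+\sum_l\gamma_l\rho_l.\label{eq:row3}
\end{align}
We expand these identities in powers of $u$ and $v$, and take the coefficient of $u^3v^3$.
Let a bar denote the substitution $y=z=1$, which does not increase norms.
Then~\eqref{eq:row1} gives $t_j=H\bar\varphi_j$, and~\eqref{eq:row3} gives $t-\sum_i\bar\alpha_ip_i\in\sum_lS\rho_l$.
Thus
\begin{equation}\label{eq:lower1}
 \sum_j\nm{\varphi_j}\geq\frac{\nm t}H,\qquad\sum_i\nm{\alpha_i}\geq\nu(t).
\end{equation}
Next,~\eqref{eq:row2} shows that $H\varphi_ju^3v^3=-\psi_ju^2v^3$.
With Lemma~\ref{lem:series}, equation~\eqref{eq:row1} becomes
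\[
 t_ju^3v^3=(H\xi_j-\psi_ja^*)u^4+(H\xi_j'-\psi_jb^*)v^4.
\]
We apply the definition of $\tau$ to the coefficient of each monomial in $x_1,\dots,x_k$, and add the results:
\begin{equation}\label{eq:lower2}
 \tau\nm{t_j}\leq H\nm{\xi_j}+H\nm{\xi_j'}+108\nm{\psi_j}\leq H\bigl(\nm{\xi_j}+\nm{\xi_j'}+\nm{\psi_j}\bigr).
\end{equation}
By~\eqref{eq:lower1} and~\eqref{eq:lower2}, the representation has norm at least $\nu(t)+(\tau+1)\nm t/H$.
\end{proof}

\section{Encoding Diophantine equations}\label{sec:encoding}

Fix a standard numbering of the recursively enumerable sets of pairs of positive integers.
For $n\geq1$, let $D_n$ consist of $(1,1)$ and of those pairs $(a,b)$ in the $n$th set that satisfy $a\leq b$.
We put
\[
 \beta_n=\inf\{a/b\mid(a,b)\in D_n\}\in[0,1].
\]
Every right-computable $\beta\in[0,1]$ equals some $\beta_n$, as we see by enumerating the pairs with $a/b>\beta$.
Furthermore, from a Turing machine we can compute an $n$ such that $\beta_n=0$ if the machine halts and $\beta_n=1$ otherwise: we list all pairs once the machine has halted.
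The goal of this section is the following result.

\begin{proposition}\label{prop:system}
There are a system, an integer $s\geq1$, and a computable sequence of elements $t_n\in F$ with $\nm{t_n}=s+1$, such that
\[
 \nu(t_n)=s+\frac{\beta_n}{110}\qquad\text{for all }n\geq1.
\]
Moreover, the charged generators have constant coordinates, and $t_n$ has $s+1$ terms, each of which is a rational multiple of a monomial times a charged generator.
\end{proposition}

\subsection{Testing products with expanders}

By the theorem of Davis, Putnam, Robinson and Matiyasevich~\cite{Dav73}, every recursively enumerable set of tuples of positive integers is a projection of the set of positive integer zeros of an integer polynomial.
We apply this to $\{(n,a,b)\mid(a,b)\in D_n\}$.
We move the negative terms to the other side and introduce unknowns for all intermediate results.
This gives a finite list of equations in positive integers $w=(w_1,w_2,\dots)$ with two properties:
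\begin{itemize}
\item each equation is either linear or a \emph{product equation} $w_iw_j=w_l$;
\item $(a,b)\in D_n$ if and only if there is a solution with $(w_1,w_2,w_3)=(n,a,b)$.
\end{itemize}
After adding an unknown, we may assume that the list contains $w_4=1$ and the product equation $w_3w_4=w_3$, which we call $e_0$.

Let $w$ be a tuple of positive integers that satisfies the linear equations, but not necessarily the others.
For each product equation $e\colon w_iw_j=w_l$, we define
\[
 P_e=(w_i,w_l),\qquad Q_e=(1,w_j),\qquad G_e(w)=\ZZ^2/\ZZ P_e.
\]
The equation $e$ holds precisely if $Q_e$ has finite order in $G_e(w)$.
We represent each element of $G_e(w)$ by the unique vector in its class whose first coordinate lies in $\{0,\dots,w_i-1\}$.

Let $\Omega$ be the set of all tuples $\bigl(w,(U_e,V_e)_e\bigr)$ with $w$ as above and $U_e,V_e\in G_e(w)$.
The maps $g_1,g_2,g_3\colon\Omega\to\Omega$ fix $w$ and act on all pairs $(U_e,V_e)$ simultaneously by~\eqref{eq:maps}, with the distinguished elements $Q_e$.
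We let $\Omega_n\subseteq\Omega$ be the subset where $w_1=n$, and $\Omega'\subseteq\Omega$ the subset where the first coordinate of $U_{e_0}$ is less than $w_2$.

\begin{lemma}\label{lem:test}
Let $n\geq1$.
\begin{enumerate}
\item For each $(a,b)\in D_n$, there is a probability measure $\mu$ on $\Omega_n$ with $\df(\mu)=0$ and $\mu(\Omega')=a/b$.
\item Every nonnegative measure $\mu$ on $\Omega$ satisfies $\mu(\Omega')+18\df(\mu)\geq\beta_n\,\mu(\Omega_n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, take a solution $w$ that starts with $(n,a,b)$.
For each product equation $e\colon w_iw_j=w_l$, we have $P_e=w_iQ_e$.
So the first coordinate maps the subgroup $\langle Q_e\rangle$ of $G_e(w)$ isomorphically onto $\ZZ/w_i\ZZ$.
The $g_j$ permute the finite set $\{w\}\times\prod_e\langle Q_e\rangle^2$, and the uniform distribution on it has the required properties.

For the second part, note that the $g_j$ fix $w$.
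Hence both sides of the inequality are sums of contributions of the different $w$.
We may thus assume that $\mu$ is a probability measure that lies over a single $w$, which starts with $(n,a,b)$.

\emph{Case 1: all product equations hold.}
Then $(a,b)\in D_n$.
Taking the first coordinates of $U_{e_0}$ and $V_{e_0}$ defines a map to $(\ZZ/b\ZZ)^2$ that commutes with the $g_j$.
By Corollary~\ref{cor:poincare}, the image of $\mu$ is within distance $18\df(\mu)$ of the uniform distribution.
Therefore $\mu(\Omega')+18\df(\mu)\geq a/b\geq\beta_n$.

\emph{Case 2: some product equation $e\colon w_iw_j=w_l$ fails.}
The linear form $\chi(\xi_1,\xi_2)=w_i\xi_2-w_l\xi_1$ vanishes on $P_e$, and $\chi(Q_e)=w_iw_j-w_l\neq0$.
For a prime $p$ that does not divide $\chi(Q_e)$, the form $\chi/\chi(Q_e)$ induces a homomorphism $G_e(w)\to\ZZ/p\ZZ$ with $Q_e\mapsto1$.
Applying it to $U_e$ and $V_e$ gives a map to $(\ZZ/p\ZZ)^2$ that commutes with the $g_j$.
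The image of $\mu$ is supported on at most $|\supp(\mu)|$ points, so its distance from the uniform distribution is at least $1-|\supp(\mu)|/p^2$.
Letting $p\to\infty$ in Corollary~\ref{cor:poincare} yields $18\df(\mu)\geq1\geq\beta_n$.
\end{proof}

\subsection{Translation into a system}

The sets $\Omega,\Omega'$ and the maps $g_j$ can be described without multiplying unknowns.
Indeed, the representative of $U_e+V_e$ or of $U_e+Q_e$ is obtained by adding two vectors and subtracting $P_e$ at most once, according to a linear inequality.
We replace each coordinate $\xi$ that may be negative by the pair $(\max\{\xi,0\},\max\{-\xi,0\})$.
Then $\Omega$ becomes a subset of some $\NN^q$, with $w_1$ as first coordinate, and the following subsets of $\NN^{4q}$ are definable in Presburger arithmetic:
\[
 \Gamma'=\{(\omega,g_1\omega,g_2\omega,g_3\omega)\mid\omega\in\Omega'\},\qquad
 \Gamma''=\{(\omega,g_1\omega,g_2\omega,g_3\omega)\mid\omega\in\Omega\setminus\Omega'\}.
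\]
We also need the diagonal $\Delta=\{(\omega,\omega,\omega,\omega)\mid\omega\in\NN^q\}$.

By a theorem of Ginsburg and Spanier~\cite{GS66}, every Presburger definable subset of $\NN^{4q}$ is a finite union of sets of the form $\mathbf v_0+\NN\mathbf v_1+\dots+\NN\mathbf v_h$.
Taking the multipliers as additional coordinates, we obtain integer matrices $L_i$, points $\mathbf a_i\in\NN^k$ for a common $k\geq4q$, and sets
\[
 E_i=\{\mathbf a\in\NN^k\mid L_i\mathbf a=L_i\mathbf a_i\},\qquad i=1,\dots,s,
\]
with the following property.
For a partition $\{1,\dots,s-1\}=J'\cup J''$, the projection to the first $4q$ coordinates maps $\bigcup_{i\in J'}E_i$ onto $\Gamma'$, maps $\bigcup_{i\in J''}E_i$ onto $\Gamma''$, and maps $E_s$ onto $\Delta$.

Let $\pi_0,\dots,\pi_3\colon\NN^k\to\NN^q$ be the projections to the first four blocks of $q$ coordinates.
Let $\pi_4\colon\NN^k\to\NN$ be the projection to the first coordinate, and let $\pi_5$ be the map to a point.
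We attach to these maps the weights
\[
 (c_0,\dots,c_5)=(54,18,18,18,1,1),
\]
whose sum is $110$.
We identify $S=\QQ[x_1,\dots,x_k]$ with the space of measures on $\NN^k$.
Taking images under one of the additive maps $L_i$ or $\pi_j$ is a ring homomorphism, so its kernel is a finitely generated ideal of $S$.

Now we can define the system.
The module $F$ has the basis $e_1,\dots,e_s,d_0,\dots,d_5$.
The costless relations are generators of the submodules $\ker(L_i)e_i$ and $\ker(\pi_j)d_j$.
The charged generators are
\[
 p_i=\begin{cases}
 e_i+d_0+d_1+d_2+d_3+d_4+d_5&\text{if }i\in J',\\
 e_i+d_0+d_1+d_2+d_3+d_4&\text{if }i\in J'',\\
 e_s-d_0-d_1-d_2-d_3&\text{if }i=s,
 \end{cases}
\]
together with all $e_i$ and all $(110/c_j)d_j$.
Finally, we set
\[
 t_n=\sum_{i=1}^sx^{\mathbf a_i}e_i+x_1^nd_4.
\]

\begin{proof}[Proof of Proposition~\ref{prop:system}]
Only the formula for $\nu(t_n)$ needs a proof.
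Let $\alpha_i$ be the cofactor of $p_i$, and $\sigma_i$ the cofactor of $e_i$.
Modulo the costless relations, the coordinates $e_i$ impose the conditions
\begin{equation}\label{eq:gate}
 L_i(\alpha_i+\sigma_i)=\delta_{L_i\mathbf a_i},\qquad i=1,\dots,s.
\end{equation}
The coordinate $d_j$ only prescribes the image under $\pi_j$ of the cofactor of $(110/c_j)d_j$.
Since $\pi_j$ is surjective, the least norm of a measure with a given image is the norm of that image.
Hence $\nu(t_n)$ is the infimum, subject to~\eqref{eq:gate}, of
\begin{equation}\label{eq:cost}
 \sum_{i=1}^s\bigl(\nm{\alpha_i}+\nm{\sigma_i}\bigr)+\frac{\Psi(\alpha)}{110},
\end{equation}
where
\[
 \Psi(\alpha)=\sum_{j=0}^3c_j\Bigl\lVert\sum_{i<s}\pi_j\alpha_i-\pi_j\alpha_s\Bigr\rVert
 +\Bigl\lVert\sum_{i<s}\pi_4\alpha_i-\delta_n\Bigr\rVert+\Bigl\lVert\sum_{i\in J'}\pi_5\alpha_i\Bigr\rVert.
\]

\emph{Upper bound.}
Let $(a,b)\in D_n$, and let $\mu$ be as in the first part of Lemma~\ref{lem:test}.
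For each $\omega\in\supp(\mu)$, choose a point over $(\omega,g_1\omega,g_2\omega,g_3\omega)$ in some $E_i$ with $i<s$, and give it the mass $\mu(\omega)$ in $\alpha_i$.
Also choose a point of $E_s$ over $(\omega,\omega,\omega,\omega)$, and give it the mass $\mu(\omega)$ in $\alpha_s$.
Then $\nm{\alpha_i}\leq1$ for all $i$, and~\eqref{eq:gate} holds with $\sigma_i=(1-\nm{\alpha_i})x^{\mathbf a_i}$.
All terms of $\Psi(\alpha)$ vanish except the last one, which equals $\mu(\Omega')=a/b$.
So~\eqref{eq:cost} equals $s+a/(110b)$, and $\nu(t_n)\leq s+\beta_n/110$.

\emph{Lower bound.}
Let the $\alpha_i,\sigma_i$ satisfy~\eqref{eq:gate}, and let $\alpha_i^+$ be the positive part of the restriction of $\alpha_i$ to $E_i$.
By~\eqref{eq:gate}, we have $1=(\alpha_i+\sigma_i)(E_i)\leq\nm{\alpha_i^+}+\nm{\sigma_i}$.
Since $\nm{\alpha_i}=\nm{\alpha_i^+}+\nm{\alpha_i-\alpha_i^+}$, it follows that
\[
 \nm{\alpha_i}+\nm{\sigma_i}\geq1+\nm{\alpha_i-\alpha_i^+}.
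\]
The weights add up to $110$, so $\Psi(\alpha^+)\leq\Psi(\alpha)+110\sum_i\nm{\alpha_i-\alpha_i^+}$.
Consequently,~\eqref{eq:cost} is at least $s+\Psi(\alpha^+)/110$.

Put $\mu=\sum_{i<s}\pi_0\alpha_i^+$, which is a nonnegative measure on $\Omega$, and $\mu'=\pi_0\alpha_s^+$.
As $\alpha_i^+$ is supported on $E_i$, we have $\sum_{i<s}\pi_j\alpha_i^+=g_j\mu$ and $\pi_j\alpha_s^+=\mu'$ for $j=1,2,3$.
The first sum in $\Psi(\alpha^+)$ is therefore
\[
 18\sum_{j=1}^3\bigl(\nm{\mu-\mu'}+\nm{g_j\mu-\mu'}\bigr)\geq18\df(\mu).
\]
The next term is at least $|1-\mu(\Omega_n)|$, and the last one equals $\mu(\Omega')$.
By Lemma~\ref{lem:test}, and because $0\leq\beta_n\leq1$, we conclude that
\[
 \Psi(\alpha^+)\geq\beta_n\,\mu(\Omega_n)+|1-\mu(\Omega_n)|\geq\beta_n.\qedhere
\]
\end{proof}

\section{Computability and approximability}

\subsection{Putting everything together}

We can now determine the possible values of $\lambda$.

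\begin{theorem}\label{thm:values}
There are a finite set $X$ and polynomials $f_1,\dots,f_r\in\QQ[X]$ such that
\[
 \{\lambda(f)\mid0\neq f\in(f_1,\dots,f_r)\}
\]
is the set of all positive right-computable real numbers.
The same holds with $\QX$ in place of $\QQ[X]$.
\end{theorem}
\begin{proof}
We have already seen that $\lambda(f)$ is positive and right-computable.
For the converse, apply Theorem~\ref{thm:costless} with $H=108$ to the system of Proposition~\ref{prop:system}.
This gives
\[
 \lambda(\hat t_n)=\kappa+\frac{\beta_n}{110},\qquad\text{where }\kappa=s+\frac{\theta(s+1)}{108}.
\]
Let $\beta>0$ be right-computable, and choose a rational $c>0$ with $\kappa<\beta/c<\kappa+1/110$.
Since $\kappa$ is left-computable, $110(\beta/c-\kappa)$ is a right-computable number in $(0,1)$.
It equals $\beta_n$ for some $n$, and then $\lambda(c\,\hat t_n)=\beta$.
\end{proof}

\begin{remark}
Our ideals in $\QX$ contain all commutators.
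Their membership problem thus reduces to a commutative one and is decidable.
\end{remark}

\subsection{Amplifying the gap}

Theorem~\ref{thm:values} rules out the computation of $\lambda$ to arbitrary precision.
For applications, a rough estimate might be enough, which leads to the following problem for a constant $C>1$.

\begin{problem}[$C$-approximation of the least norm]\label{prob}\mbox{}\\
\textsc{Input}: polynomials $f,f_1,\dots,f_r$ and a representation $\alpha\in R(f)$\\
\textsc{Output}: a rational number in the interval $[\lambda(f),C\lambda(f)]$.
\end{problem}

\begin{theorem}\label{thm:gap}
For every $C>1$, there are a finite set $X$, polynomials $f_1,\dots,f_r\in\QQ[X]$, a number $N$, and a computable sequence of elements $h_i\in(f_1,\dots,f_r)$ such that:
\begin{enumerate}
\item a representation of $h_i$ with at most $N$ terms can be computed from $i$;
\item $\lambda(h_i)<1$ if the $i$th Turing machine halts, and $\lambda(h_i)>C$ otherwise.
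\end{enumerate}
In particular, no algorithm solves Problem~\ref{prob}, even for these fixed generators.
The same holds with $\QX$ in place of $\QQ[X]$.
\end{theorem}

For the proof, we need the \emph{product} of two systems $(S,F,p_i,\rho_l)$ and $(S',F',p_j',\rho_l')$ in disjoint sets of variables.
Its ring is $S\otimes_\QQ S'$, its module is $F\otimes_\QQ F'$ with the product basis, and its charged generators are the $p_i\otimes p_j'$.
Its costless relations are the tensor products of a costless relation of one system with a basis vector of the other.

\begin{lemma}\label{lem:tensor}
If $\nu(t)$ and $\nu(t')$ are finite, then $\nu(t\otimes t')=\nu(t)\nu(t')$.
\end{lemma}
\begin{proof}
Multiplying cofactors shows that $\nu(t\otimes t')\leq\nu(t)\nu(t')$.
For the converse, note that $\nu$ does not change if we allow real coefficients, because rational points are dense in the solution set of a finite rational linear system.
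Now $\nu$ is a seminorm on the subspace of $F\otimes\RR$ where it is finite.
The Hahn--Banach theorem gives a linear form $\phi$ on this subspace with $\phi(t)=\nu(t)$ and $|\phi|\leq\nu$, which we extend linearly to $F\otimes\RR$.
It vanishes on the monomial multiples of the costless relations, and has absolute value at most $1$ on those of the charged generators.
Choose $\phi'$ for $t'$ in the same way.
Then $\phi\otimes\phi'$ has the same two properties for the product system.
Hence $\nu(t\otimes t')\geq\phi(t)\phi'(t')=\nu(t)\nu(t')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Choose $M$ with $(s+1/110)^M>2Cs^M$, and take the product of $M$ copies of the system of Proposition~\ref{prop:system}.
Apply Theorem~\ref{thm:costless} to it, with an integer $H\geq108$ that exceeds $\theta(s+1)^M$.
Given $i$, compute $n$ such that $\beta_n=0$ if the $i$th machine halts and $\beta_n=1$ otherwise.
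Put $t=t_n^{\otimes M}$ and $h_i=\hat t/(2s^M)$.
By Lemma~\ref{lem:tensor},
\[
 2s^M\lambda(h_i)=\Bigl(s+\frac{\beta_n}{110}\Bigr)^M+\frac{\theta(s+1)^M}H.
\]
The right-hand side is less than $s^M+1\leq2s^M$ if the machine halts, and larger than $2Cs^M$ otherwise.
This proves the second claim.

For the first claim, write $t=\sum_jt_je_j$ in the basis of the product system, as in Section~\ref{sec:costless}.
By Proposition~\ref{prop:system}, $t$ has $(s+1)^M$ terms, and $t=\sum_l\alpha_lp_l$ with cofactors that have at most $(s+1)^M$ terms in total.
The charged generators $p_l$ have constant coordinates, so in both algebras
\[
 \hat t=\sum_jt_j\bigl(u^3(e_j'-e_j)v^3+ue_j''\bigr)-\sum_jt_ju\,e_j''+\sum_l\alpha_l\,(u^3p_lv^3).
\]
This representation has at most $N=4(s+1)^M$ terms.

Finally, a solution of Problem~\ref{prob} for $h_i$ is less than $C$ if and only if the $i$th machine halts.
\end{proof}

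It follows that no rule for computing the signature bound from the input can guarantee that the output of~\cite[Algo.~3]{HV23} has norm at most $C\lambda(f)$.
We also see that representations of nearly least norm can be very far from sparse, although every $h_i$ has a representation with at most $N$ terms.

\begin{corollary}\label{cor:bounds}
In the situation of Theorem~\ref{thm:gap}, there is no computable function $T$ such that every $h_i$ has a representation $\alpha$ with $\nm\alpha\leq C\lambda(h_i)$ and $\deg(\alpha)\leq T(i)$.
The same holds with $\nm\alpha_0$ in place of $\deg(\alpha)$.
\end{corollary}
\begin{proof}
Given a degree bound $T$, we could minimize the norm over the representations of degree at most $T(i)$ by linear programming.
This would give a number in $[\lambda(h_i),C\lambda(h_i)]$ and decide the halting problem.
A computable bound on $\nm\alpha_0$ would yield a computable degree bound, by passing to a minimal representation and using~\eqref{eq:degree}.
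\end{proof}

\begin{remark}
It is essential that the coefficients can be arbitrarily small.
A representation with integer coefficients satisfies $\nm\alpha_0\leq\nm\alpha$.
So, once one such representation is known,~\eqref{eq:degree} reduces the search for an integer representation of least norm to finitely many candidates.
\end{remark}

\subsection{Special cases: no zeros in the polydisc, pure difference binomials}\label{sec:special}

We conclude with two classes of generators for which $\lambda$ can be computed.
Both arguments use standard tools, and we include them to delimit the results above.

\begin{proposition}\label{prop:polydisc}
Suppose that $f_1,\dots,f_r\in\QQ[X]$ have no common complex zero in the closed unit polydisc.
Then $\lambda(f)=\lambda_*(f)$ for all $f\in(f_1,\dots,f_r)$, and this number can be computed from $f,f_1,\dots,f_r$ to any prescribed precision.
\end{proposition}
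\begin{proof}
The characters of the complexification of $W(X)$ are the evaluations at the points of the closed unit polydisc.
So the $f_j$ lie in no common maximal ideal of this Banach algebra, and taking real parts we find $b_j\in W(X)$ with $\sum_jb_jf_j=1$.
Let $\alpha\in R(f)$, let $a\in W(X)^r$ satisfy $\sum_ja_jf_j=f$, and put $\zeta=a-\alpha$.
Since $\sum_i\zeta_if_i=0$, we have
\[
 \zeta=\sum_{i,j}\zeta_ib_j\,(f_j\varepsilon_i-f_i\varepsilon_j).
\]
Approximating the series $\zeta_ib_j$ by rational polynomials shows that $a$ is a limit of elements of $R(f)$.
Hence $\lambda(f)=\lambda_*(f)$.
Enumerating $R(f)$ gives upper bounds that converge to this number, and Lemma~\ref{lem:left} gives lower bounds that converge to it.
\end{proof}

Proposition~\ref{prop:polydisc} applies whenever the ideal contains $1$, and thus to Nullstellensatz refutations.
It also covers all univariate instances, since dividing $f,f_1,\dots,f_r$ by $\gcd(f_1,\dots,f_r)$ does not change $R(f)$.

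The second class is the one singled out in~\cite{HV23}.
A \emph{pure difference binomial} is a nonzero polynomial $a-b$, where each of $a$ and $b$ is a monomial or zero.

\begin{proposition}
Let $f_1,\dots,f_r$ be pure difference binomials in $\QQ[X]$ or $\QX$, and let $f$ be any element of the ideal they generate.
Then $\lambda(f)$ is attained, and a representation that attains it can be computed.
\end{proposition}
\begin{proof}
We may assume that $f$ has integer coefficients, and we find some $\alpha\in R(f)$ by enumeration.
For $D\geq\deg(\alpha)$, consider the linear program that minimizes the norm over the representations of degree at most $D$.
Its matrix is totally unimodular~\cite[Sec.~4.5]{HV23} and its right-hand side is integral, so it has an integral optimal solution~\cite[Cor.~19.1a]{Sch98}.
This solution has at most $\nm\alpha$ terms, and it is minimal because it is optimal.
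By~\eqref{eq:degree}, its degree is at most $D_0=\deg(f)+\nm\alpha\max_j\deg(f_j)$, which does not depend on $D$.
So the linear program for $D_0$ has the value $\lambda(f)$.
\end{proof}

We do not know the least number of commuting variables for which $\lambda$ takes a noncomputable value, nor whether a single set of generators can serve for all $C$ in Theorem~\ref{thm:gap}.

\end{document}
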